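# A Short Convergence Proof for Green Simulation Assisted Policy Gradient

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Expensive experiments make it attractive to reuse trajectories in policy optimization. The main theorem of Zheng, Xie and Feng (2021) is a convergence bound for green simulation assisted policy gradient (GS-PG), in which the noise term is divided by the size of the reuse set. We give a short, self-contained proof. The selection rule describes a convex set of proposal densities, so the mixture of the selected proposals also satisfies it. This yields the variance bound in one line, without auxiliary estimators, and one telescoping sum completes the argument. The result has a noise constant four times smaller, allows larger learning rates, and drops one assumption. The original proof uses three conditions that its statement omits. We make them explicit and show that the stated bound is false if any one of them is removed.

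**Keywords** Reinforcement learning · Policy gradient · Multiple importance sampling · Green simulation · Convexity

## 1 Introduction

In applications such as biopharmaceutical manufacturing, a single process trajectory is costly. Zheng, Xie and Feng (2021), cited below as ZXF, therefore estimate the policy gradient from trajectories of previously visited models. At iteration $k$, a variance test selects a reuse set of $N_k$ models, whose trajectories are combined through a mixture likelihood ratio (MLR).

Their main result is Theorem 3, which is obtained at (51) of their Appendix H. After multiplication by $K$, it reads

$$
\sum_{k=1}^K \mathbb E\|\nabla\mu(\theta_k)\|^2\le \frac{4|\mu^*|}{\eta_K}-\frac{2\mu(\theta_1)}{\eta_1}+4cL\sigma^2\sum_{k=1}^K\eta_k\,\mathbb E\Big[\frac1{N_k}\Big]. \tag{1}
$$

Here $\mu$ is the $L$-smooth expected reward, $\mu^*$ is its maximum, $\eta_k$ is the learning rate, $c$ is the selection threshold, and $\sigma^2$ bounds the variance of the classical gradient estimator. ZXF treat $N_k$ as deterministic. The expectation in (1) also covers random $N_k$.

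This paper makes two contributions.

- We prove (1), with $4cL\sigma^2$ improved to $cL\sigma^2$, under the conditions used in the original proof. The whole argument is in Appendices A and B. It also gives the variance bounds and the rate in ZXF's Theorems 1, 2 and 4.
- We show that none of the three unstated conditions, called C.1–C.3 below, can simply be dropped. In particular, we do not prove (1) for the algorithm that replays the same trajectories that produced its iterates, because (1) is false for that algorithm.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the variance and convergence theorems, Section 5 states the counterexamples, and Section 6 concludes. All proofs are in the appendices.

## 2 Literature Review

The MLR estimator is the balance heuristic of Veach and Guibas (1995), a form of stratified mixture sampling (Hesterberg 1995). Its variance is at most that of the average of the individual likelihood ratio (ILR) estimators. See Martino et al. (2015), Feng and Staum (2017, Proposition 2.5) and Elvira et al. (2019). ZXF base their analysis on this comparison, and Zheng et al. (2022) retain it.

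Our ingredients are classical. He and Owen (2014, Theorem 3) show that the importance sampling variance is convex in the mixture weights, and use this to optimize the weights. We apply the same convexity to the selection rule. The passage from a variance bound to a stationarity bound follows Ghadimi and Lan (2013). Both steps are proved below. The only result quoted in the main proof is the quadratic bound for smooth functions.

Eckman and Feng (2018) observed that reuse within a search biases likelihood ratio estimators, because later iterates depend on earlier samples. Liu and Zhou (2020), Lin et al. (2025), Montenegro et al. (2026) and Zheng et al. (2026) prove convergence results that account for this dependence. They use other estimators or further assumptions, and obtain bounds different from (1). Our first counterexample shows that the dependence invalidates the bound (1) itself.

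## 3 Mixture Likelihood Ratio Based Policy Gradient

### 3.1 Online and Offline Settings

A trajectory $\tau$ has density $D(\tau;\theta,\omega)$, where $\theta\in\mathbb R^d$ specifies the policy and $\omega$ the process model. Let $\mathcal F_k$ be the $\sigma$-field generated by the models visited up to iteration $k$, including $\theta_k$. We write $D_i$ for their densities and count repeated visits separately.

In the online setting, the target density is $p_k=D(\cdot;\theta_k,\omega^c)$ for the true model $\omega^c$. In the offline setting, $p_k$ is the average of $D(\cdot;\theta_k,\omega)$ over $B$ posterior draws of $\omega$. With $g_k(\tau)$ denoting the scenario-based gradient at $\theta_k$, put

$$
h_k=p_kg_k,\qquad m_k=\int h_k,\qquad \rho_k=\mathbb E\big[\|m_k-\nabla\mu(\theta_k)\|^2\,\big|\,\mathcal F_k\big].
$$

As in ZXF, the policy gradient identity $\mathbb E[m_k\mid\mathcal F_k]=\nabla\mu(\theta_k)$ is part of the setting. The quantity $\rho_k$ is the variance caused by the posterior draws, and it vanishes online.

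### 3.2 Selection Rule and Policy Update

Every proposal density $q$ is assumed positive wherever $h_k\ne0$, and we set $0/0=0$. The variance of one importance sample from $q$ is

$$
V_k(q)=\int\Big\|\frac{h_k}{q}-m_k\Big\|^2q=\int\frac{\|h_k\|^2}{q}-\|m_k\|^2. \tag{2}
$$

Let $\sigma_k^2$ be the total variance of the classical policy gradient estimator at $\theta_k$, and fix $c>1$. The reuse set $U_k$ consists of the visited models $i$ with

$$
\rho_k+\frac1n\,\mathbb E[V_k(D_i)\mid\mathcal F_k]\le c\,\sigma_k^2. \tag{3}
$$

The left side is the total variance of the ILR estimator formed from $n$ independent draws from $D_i$. Thus (3) is ZXF's rule (16) or (19), with exact variances as in their theorems.

The set $U_k$ is $\mathcal F_k$-measurable. Online, it contains the current model. Offline, we take it to be nonempty, since otherwise the estimator is undefined. Write $N_k=|U_k|$, and let $\tau^{(i,1)},\dots,\tau^{(i,n)}$ be the trajectories used for model $i$. Starting from a fixed $\theta_1$, the algorithm sets

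$$
\ell_k=\frac1{N_k}\sum_{i\in U_k}D_i,\qquad
G_k=\frac1{nN_k}\sum_{i\in U_k}\sum_{j=1}^n\frac{h_k}{\ell_k}\big(\tau^{(i,j)}\big),\qquad
\theta_{k+1}=\theta_k+\eta_kG_k. \tag{4}
$$

The learning rates are deterministic, positive and nonincreasing.

## 4 Variance Reduction and Convergence

### 4.1 Assumptions

We use two of the three assumptions stated in ZXF's Theorem 3.

**A.1** (Bounded variance) The classical estimator has total variance at most $\sigma^2$ at every $\theta$. In particular, $\sigma_k\le\sigma$.

**A.2** (Smoothness) The gradient $\nabla\mu$ is $L$-Lipschitz.

Their A.3, a uniform bound on all ILR variances, is not needed. Their proof also uses the following conditions.

**C.1** (Conditional sampling) Given $\mathcal F_k$ and $p_k$, the trajectories in (4) are independent, with $\tau^{(i,j)}\sim D_i$.

**C.2** (No shared target noise) $\rho_k=0$.

**C.3** (Lower bound) $\mathbb E\mu(\theta_k)\ge-|\mu^*|$ whenever $\eta_k<\eta_{k-1}$.

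Condition C.1 is the sampling model of ZXF's Appendices C–E. It holds if the batches are redrawn, or are taken from an independent reserve that has not influenced the iterates.

Condition C.2 enters their Appendix E, where the variances of the ILR estimators are added. Under C.1, the covariance of two such estimators has trace $\rho_k$. The condition is automatic online. It holds offline if the posterior average is exact, or if the draws are frozen and $\mu$ is the corresponding averaged objective.

Condition C.3 justifies the summation leading to their (51). It is automatic for a constant learning rate or for nonnegative rewards.

Our theorems need only C.1. The other two conditions serve to put the result in the form (1).

### 4.2 Variance Reduction by Convexity

The second expression in (2) is convex in $q$. Hence the mixture $\ell_k$ passes the test (3) whenever its components do. Since $G_k$ uses $nN_k$ trajectories instead of $n$, it gains a factor $N_k$. Theorem 1 makes this precise and is proved in Appendix A.

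**Theorem 1.** *Under C.1, $\mathbb E[G_k\mid\mathcal F_k]=\nabla\mu(\theta_k)$ and*

$$
\mathbb E\big[\|G_k-\nabla\mu(\theta_k)\|^2\,\big|\,\mathcal F_k\big]\le\frac{c\,\sigma_k^2}{N_k}+\rho_k. \tag{5}
$$

Under C.2, this is the variance bound of ZXF's Theorems 1 and 2. Adding $\|\nabla\mu(\theta_k)\|^2$ to both sides gives their second-moment bound.

### 4.3 Convergence Analysis

The main theorem is proved in Appendix B.

**Theorem 2.** *Assume A.1, A.2, C.1 and $\eta_1\le1/L$. Let $b$ be any number such that $\mathbb E\mu(\theta_k)\ge b$ for every $2\le k\le K$ with $\eta_k<\eta_{k-1}$. Then, in both the online and offline settings,*

$$
\sum_{k=1}^K\mathbb E\|\nabla\mu(\theta_k)\|^2\le\frac{2(\mu^*-b)}{\eta_K}-\frac{2(\mu(\theta_1)-b)}{\eta_1}+L\sum_{k=1}^K\eta_k\,\mathbb E\Big[\frac{c\sigma^2}{N_k}+\rho_k\Big]. \tag{6}
$$

*If C.2 and C.3 also hold, then (1) holds with $cL\sigma^2$ in place of $4cL\sigma^2$.*

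ZXF's proof requires $\eta_k\le N_k/(4cL+2LN_k)$. This threshold is below $1/(2L)$, so Theorem 2 covers their range.

Their rate follows by substitution. Under C.1–C.3, take $\eta_k=\eta_1k^{-\alpha}$ with $0<\alpha<1$, and suppose $N_k\ge\kappa k^\beta$ with $\kappa,\beta>0$. Since $\sum_{k\le K}k^{-\alpha-\beta}=O(K^{1-\alpha-\beta}+\log K)$, the average expected squared gradient is $O(K^{\alpha-1}+K^{-\alpha-\beta})$.

### 4.4 Comparison with Earlier Proofs

The shortest earlier route to (1) that we know combines the MLR–ILR comparison of Section 2 with the Ghadimi–Lan argument. That route needs unbiasedness, the comparison theorem, and a variance calculation for the average ILR estimator. In ZXF, the comparison theorem in turn requires a second auxiliary estimator, based on i.i.d. mixture samples, and an appeal to stratification theory.

Our proof uses neither auxiliary estimator nor the comparison theorem. A single averaging identity gives the mean of $G_k$ and bounds its variance by $V_k(\ell_k)/(nN_k)$, which the selection rule controls directly.

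We also keep the error centered throughout. This removes ZXF's conversion to second moments, their Lemma 4, and the absorption step that makes their learning rate depend on $c$ and $N_k$.

## 5 Counterexamples without the Implicit Conditions

The following result is not used in the proofs of Theorems 1 and 2. It shows why (1) cannot be proved from A.1–A.3 alone. The proof is in Appendix C.

**Proposition 1.** *In each case below there is a one-step problem with two states and two actions that satisfies ZXF's A.1–A.3 and their learning rate restriction, but violates (1) for some $K$.*

*(a) The setting is online, stored trajectories are replayed, and C.2 and C.3 hold.*

*(b) The setting is offline with new posterior draws at each iteration, and C.1 and C.3 hold.*

*(c) The setting is online, and C.1 and C.2 hold.*

The obstruction in (a) is statistical. For a small constant learning rate, (1) would let the algorithm locate a stationary point more accurately than its data permit.

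## 6 Conclusion

The GS-PG convergence bound follows from convexity of the selection criterion and the standard ascent inequality. This argument shortens the proof, improves the noise constant, and isolates the cost of posterior sampling. Guarantees for replaying trajectories that have already influenced the search require a different bound or further assumptions.

# Appendices

## A Proof of Theorem 1

*Proof.* Drop the index $k$, and let $\mathbb E'$ denote expectation given $\mathcal F$ and $p$. By C.1 and the definition of $\ell$,

$$
\frac1{nN}\sum_{i,j}\mathbb E'\varphi(\tau^{(i,j)})=\int\varphi\,\ell \tag{7}
$$

for every nonnegative or $\ell$-integrable $\varphi$. Taking $\varphi=h/\ell$ gives $\mathbb E'G=m$, and therefore $\mathbb E[G\mid\mathcal F]=\nabla\mu(\theta)$.

Variances of independent terms add, and each is at most the second moment about $m$. Using (7), and then the convexity of $x\mapsto1/x$ in (2), we get

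$$
\mathbb E'\|G-m\|^2\le\frac1{(nN)^2}\sum_{i,j}\mathbb E'\Big\|\frac h\ell(\tau^{(i,j)})-m\Big\|^2=\frac{V(\ell)}{nN}\le\frac1{N^2}\sum_{i\in U}\frac{V(D_i)}n.
$$

By (3), the right side has expectation at most $c\sigma_k^2/N$ given $\mathcal F$. Since $\mathbb E'\|G-\nabla\mu(\theta)\|^2=\mathbb E'\|G-m\|^2+\|m-\nabla\mu(\theta)\|^2$, inequality (5) follows. ∎

## B Proof of Theorem 2

*Proof.* Assumption A.2 implies (Nesterov 2003, Lemma 1.2.3)

$$
|\mu(y)-\mu(x)-\langle\nabla\mu(x),y-x\rangle|\le\tfrac L2\|y-x\|^2. \tag{8}
$$

Put $v_k=\nabla\mu(\theta_k)$ and $\varepsilon_k=c\sigma^2/N_k+\rho_k$. By (3), $\varepsilon_k\le2c\sigma^2$. Induction using (5) and A.2 then shows that each $\theta_k$ is square integrable, so the expectations below are finite.

By (8), Theorem 1, A.1 and $L\eta_k\le1$,

$$
\mathbb E[\mu(\theta_{k+1})\mid\mathcal F_k]-\mu(\theta_k)\ge\eta_k\|v_k\|^2-\frac{L\eta_k^2}2\big(\|v_k\|^2+\varepsilon_k\big)\ge\frac{\eta_k}2\big(\|v_k\|^2-L\eta_k\varepsilon_k\big).
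$$

Set $x_k=\mathbb E\mu(\theta_k)-b$ and $\eta_0=\eta_1$. The choice of $b$ gives $x_k/\eta_k\ge x_k/\eta_{k-1}$ for $k\le K$. Hence

$$
\mathbb E\|v_k\|^2\le\frac{2x_{k+1}}{\eta_k}-\frac{2x_k}{\eta_{k-1}}+L\eta_k\,\mathbb E\varepsilon_k.
$$

Summing over $k$ and using $x_{K+1}\le\mu^*-b$ proves (6).

Under C.3 we may take $b=-|\mu^*|$. Then $2(\mu^*-b)\le4|\mu^*|$ and $-2(\mu(\theta_1)-b)\le-2\mu(\theta_1)$. Together with C.2, this gives the last assertion. ∎

## C Proof of Proposition 1

*Proof.* **The example.** Take horizon one, no discounting, and $n=B=1$. The state $s\in\{0,1\}$ has $\mathbb P(s=1)=\omega\in[\frac14,\frac34]$. The action $a\in\{0,1\}$ earns reward $a$, and the policy is

$$
\pi_\theta(1\mid1)=\tfrac12+\tfrac14\sin\theta,\qquad\pi_\theta(1\mid0)=\tfrac12+\tfrac14\cos\theta.
$$

For a given $\omega$, we have $0\le\mu\le\frac34$ and

$$
g=a\,\frac{\partial_\theta\pi_\theta(1\mid s)}{\pi_\theta(1\mid s)},\qquad\mu'(\theta)=\tfrac14\big(\omega\cos\theta-(1-\omega)\sin\theta\big). \tag{9}
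$$

Since $|g|\le1$, A.1 and A.2 hold with $\sigma=1$ and $L=\frac14$. Every ILR or MLR estimate has absolute value at most $3$, so A.3 holds too. Moreover,

$$
\mathbb Eg^2=\sum_s\mathbb P(s)\frac{(\partial_\theta\pi_\theta(1\mid s))^2}{\pi_\theta(1\mid s)}\ge\frac14\cdot\frac43\cdot\frac1{16}=\frac1{48}.
$$

As $\mathbb P(g\ne0)\le\frac34$, the Cauchy–Schwarz inequality gives $(\mathbb Eg)^2\le\frac34\mathbb Eg^2$. Thus $\sigma_k^2\ge\frac1{192}$.

Choose $c=2000$, so that $c\sigma_k^2>9$. Every ILR variance is at most $9$, however it is conditioned. Therefore every model is selected and $N_k=k$.

The constant rate $\eta=10^{-6}$ meets ZXF's restriction. With $H_K=\sum_{k\le K}1/k$, inequality (1) would give

$$
\sum_{k=1}^K\mathbb E\mu'(\theta_k)^2\le\frac3\eta+\frac{H_K}{500}. \tag{10}
$$

**Case (a).** We use a classical Bayes risk argument. Fix $\theta_1$, let $u$ be uniform on $[0,1]$, and put $\omega=\frac14+\frac u2$. Given $u$, generate the states by drawing independent Bernoulli$(u)$ bits and flipping each with probability $\frac14$.

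The state probabilities cancel in (4), and every model is selected. So $\theta_k$ is a function of the first $t=k-1$ bits and of independent auxiliary randomness for the flips and actions. Let $\mathcal G$ be the $\sigma$-field these generate.

The sum $S$ of the $t$ bits is uniform on $\{0,\dots,t\}$, and Laplace's rule of succession gives $\mathbb E[u\mid\mathcal G]=(S+1)/(t+2)$. Consequently,

$$
\mathbb E\operatorname{Var}(\omega\mid\mathcal G)=\frac14\Big(\frac1{12}-\frac{t}{12(t+2)}\Big)=\frac1{24(k+1)}.
$$

For $w=(\omega,1-\omega)^\top$, the positive semidefinite matrix $\mathbb E[ww^\top\mid\mathcal G]$ has trace at most $1$ and determinant $\operatorname{Var}(\omega\mid\mathcal G)$. Its smaller eigenvalue is therefore at least $\operatorname{Var}(\omega\mid\mathcal G)$.

By (9), $4\mu'(\theta_k)$ is the inner product of $w$ with a $\mathcal G$-measurable unit vector. Averaging over $\omega$ as well as the trajectories, we obtain

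$$
\mathbb E\mu'(\theta_k)^2\ge\frac1{384(k+1)}.
$$

The average over $\omega$ of the left side of (10) is thus at least $(H_K-1)/384$. For every sufficiently large $K$, some $\omega$ violates (10).

**Case (b).** Let the posterior be uniform on $\{\frac14,\frac34\}$, and redraw the selected batches so that C.1 holds. The objective is the one with $\omega=\frac12$. With $\phi_k=\theta_k-\pi/4$, formula (9) gives

$$
\mu'(\theta_k)^2=\frac{\sin^2\phi_k}{32},\qquad\rho_k=\frac{\cos^2\phi_k}{128}.
$$

Hence $\mathbb EG_k^2\ge\mathbb Em_k^2=\mathbb E[\mu'(\theta_k)^2+\rho_k]\ge\frac1{128}$. Since $|\eta G_k|\le1$,

$$
\tfrac12\eta|G_k|\le|\sin(\phi_{k+1}-\phi_k)|\le|\sin\phi_{k+1}|+|\sin\phi_k|.
$$

Squaring and taking expectations yields $\mathbb E\mu'(\theta_k)^2+\mathbb E\mu'(\theta_{k+1})^2\ge2^{-15}\eta^2$. The left side of (10) grows linearly in $K$, while the right side grows logarithmically.

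**Case (c).** Work online with $\omega=\frac12$ and redrawn batches. Subtract $\frac12+\frac{\sqrt2}8$ from the reward, so that $\mu^*=0$. The reward and the score still have absolute value at most $1$. Thus A.1–A.3 continue to hold with the same constants, and $|G_k|\le3$ whichever models are selected.

Take $\theta_1=-\pi/4$ and $\eta_k=2^{1-k}\eta$. All iterates lie within $6\eta$ of $\theta_1$, so $\mu'(\theta_k)^2\ge\frac1{64}$. The left side of (1) is at least $K/64$, whereas its right side is bounded in $K$. ∎
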